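# The Minimax Regret of Online Decision Making for Every Grouped Permutation Model and Every Convex Input Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang, decisions are chosen from \(T\) possibly nonconvex local sets, subject to a convex goal constraint of dimension \(m\). We determine how the difficulty of this problem depends on the nonstationarity of its input. The result covers the grouped random permutation model for every partition of the time steps. It also covers every model of independent inputs, with or without historical data, that confines the probability of each event, as a function of time, to a given convex set. To each model we attach a number \(\Gamma\), computed from two explicit convex programs per time step. For fixed \(m\), the minimax value of the larger of regret and goal violation is \(\Theta(\Gamma)\). There is no logarithmic gap, and the constants do not depend on the model. For example, the optimal rate is \(K+\sqrt T\) for period \(K\), and \(T^{2/3}\) for an unknown linear trend. For grouped permutations, we also give a first-order algorithm that attains \(O(\sqrt m\,\Gamma\log T)\).

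## 1 Introduction

In an online decision making problem (ODMP), as formulated by Chen, Günlük, Lodi and Wang [9], compact sets \(\Omega^1,\dots,\Omega^T\subset\mathbb R^{1+m}\) are revealed one at a time. After seeing \(\Omega^t\), the decision maker irrevocably picks a point \((r^t,y^t)\in\Omega^t\), consisting of a reward and an impact vector. The benchmark is

\[
z^*=\max\Big\{\sum_{t=1}^T r^t:\ (r^t,y^t)\in\Omega^t \text{ for all } t,\ \ \sum_{t=1}^T y^t\in T\Psi\Big\}, \tag{1}
\]

where the goal set \(\Psi\) is closed and convex. The local sets need not be convex. An online solution is judged by

(i) its regret \(z^*-\text{Reward}\), where \(\text{Reward}=\sum_t r^t\), and

(ii) its goal violation \(\text{GoalVio}=\operatorname{dist}_2(\sum_t y^t,T\Psi)\).

Online linear programming (OLP), online resource allocation and fairness over time are special cases.

Both metrics can be made \(O(\sqrt T)\) under a uniformly random arrival order, while an adversary can force one of them to be linear in \(T\). To describe inputs between these extremes, [9] introduces the *grouped random permutation model*. The time steps are partitioned into groups \(\mathcal T^1,\dots,\mathcal T^K\), and the order is random only within each group. There, dual gradient descent has violation \(O(\sqrt{mT})\) and regret

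\[
O\Big(W+\sqrt{m\log m}\sum_k\sqrt{|\mathcal T^k|}\Big),
\]

where \(W\) is a Wasserstein measure of how uneven the partition is. This gives a sufficient condition for small regret. In this paper, we find the quantity that determines the optimal regret, for every partition and for a much larger family of input models.

### 1.1 Practical Motivation: Seasons, Trends and Historical Data

A planner rarely knows the distribution of future requests, but often knows something about how it changes. The calendar says which days are holidays. Market shares may drift linearly. This season may repeat the last one up to a change in level. One would like to know what such knowledge is worth, and how much past observations add to it. The use of historical data is raised as an open direction in [9].

### 1.2 Main Contributions

- We define a complexity measure \(\Gamma\) for input models (Section 2.3). Let \(\sigma_t\) be the error with which the total number of requests of an arbitrary kind can be forecast at time \(t\). Among the kinds whose expected total is at most \(\sigma_t\), ask how many requests can be expected by time \(t\). Then \(\Gamma\) is the maximum of this number over \(t\).

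- For fixed \(m\), we prove that the minimax rate is \(\Theta(\Gamma)\) for every grouped permutation model and every convex input model (Theorem 2). The lower bound uses one budget and two reward values. Hence, in each of these models, general ODMP is harder than the multisecretary problem by at most a constant factor. Table 1 lists some consequences.

- For grouped permutations, we give a first-order algorithm with regret and violation \(O(\sqrt m\,\Gamma\log T)\) (Theorem 10). It solves \(O(T\log T)\) local problems.

**Table 1: Minimax rates for fixed \(m\).** Appendix A has the definitions and calculations.

| Input model | Regret bound of [9] | Minimax rate |
|---|---|---|
| \(K\)-periodic partition | \(K\sqrt T\) | \(K+\sqrt T\) |
| Two alternating groups, one ending at \(T/2\) | not sublinear | \(\sqrt T\) |
| Half-half partition with \(n\) preview steps | not sublinear | \(n+T/\sqrt n\) |
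| Prefix totals within \(\rho\) of proportional | not covered | \(\rho+\sqrt T\) |
| Trend of degree \(\ell\ge1\), with \(H\le T\) past steps | not covered | \(\min\{T^{2\ell/(2\ell+1)},\,T^\ell/H^{\ell-1/2}\}\) |
| One past season | not covered | \(\sqrt T\) |
| One past season and an unknown level shift | not covered | \(T^{2/3}\) |

Our algorithms are told \(T\) and the model, and their violation bounds hold in expectation. The algorithm of [9] needs neither, and its violation bound is deterministic. Proposition 4 shows that the optimal rates cannot be reached without knowledge of the model.

### 1.3 Related Work

Regret of order \(\sqrt T\), up to logarithms, is well established for IID and uniformly permuted inputs [1, 5, 9, 18]. Balseiro, Lu and Mirrokni [5] also analyze dual mirror descent under corrupted, ergodic and periodic inputs. For period \(K\) they obtain \(O(\sqrt{KT})\), allowing dependence within a cycle. Jiang, Li and Zhang [14] give tight bounds in terms of the total Wasserstein deviation from a stationary distribution or from a prior. Such measures charge for every departure from the reference, even one that can be forecast. Shen [21] asks how OLP should adapt to trending input and studies the question numerically.

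The model with one past sample per time step has been studied for one resource [4], for many resources with large budgets [12], and under finite-type or smoothness assumptions [11, 17, 22]. Those assumptions allow polylogarithmic or constant regret, whereas our rates are worst-case over the local sets. Li and Zhang [17] treat several arrival models together, through a sufficient condition on a forecast.

Closest to our viewpoint is the work of Lyu and Cheung [19] on bandits with knapsacks. They consider a stationary outcome distribution scaled by a varying demand volume, with external forecasts of the total volume. Their lower bound is a forecast error times the fraction of demand already seen. It corresponds to the left inequality in (6) below, which can be far from tight when the mix of requests changes. For example, that inequality gives only \(\sqrt T\) in the last row of Table 1. We are not aware of an earlier characterization that holds for all partitions or all convex models.

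Several of our tools are borrowed. The forecast error is a modulus of continuity, whose connection to linear estimation is classical [10, 15]. The \(\sqrt T\) case of our lower bound follows Arlotto and Gurvich [3]. Updating multipliers on a geometric schedule is standard in OLP [2]. Our recursion over hyperplanes resembles one used in nested convex body chasing [6]. Our Gibbs estimate is a variant of one used in simulated annealing [16]. Section 5 combines the dual descent of [9] with the idea of progressive validation [7].

## 2 Input Models and Their Complexity

### 2.1 Basic Assumptions and Fenchel Duality

Let \(B_m\) be the Euclidean unit ball, and fix a known constant \(d\in(0,1/4]\). Every local set \(\Omega\) satisfies the following normalized forms of the boundedness and strong feasibility conditions in [9].

**A1.** \(\Omega\) is a nonempty compact subset of \([-1,1]^{1+m}\).

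**A2.** Some \((\tilde r,\tilde y)\in\operatorname{conv}\Omega\) has \(\tilde y+dB_m\subseteq\Psi\).

If (1) is infeasible, we set \(z^*=-\infty\). For upper bounds we may assume \(\Psi\subseteq[-2,2]^m\). Intersecting \(\Psi\) with this cube preserves \(z^*\) and A2, and cannot decrease GoalVio.

Let \(h\) be the support function of \(\Psi\). For a multiplier \(p\in\mathbb R^m\), put

\[
\phi_p(\Omega)=\max\{r-p^\top y:(r,y)\in\Omega\}.
\]

The *best response* \((r_p(\Omega),y_p(\Omega))\) is the lexicographically smallest maximizer. We break all other ties lexicographically as well. The function \(p\mapsto\phi_p\) is convex and \(m\)-Lipschitz in the \(\ell_\infty\)-norm. Its gradient, where it exists, is \(-y_p\).

The cost of responding to \(q\) when the right multiplier is \(p\) is the following function of \(\Omega\):

\[
c(p,q)=\phi_p-(r_q-p^\top y_q)=\phi_p-\phi_q+(p-q)^\top y_q\ \ge 0. \tag{2}
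\]

The realized dual function and the Lagrangian of an online solution are

\[
\tilde D(p)=\sum_{t=1}^T\phi_p(\Omega^t)+Th(p),\qquad L(p)=\sum_{t=1}^T(r^t-p^\top y^t)+Th(p).
\]

**Lemma 1.** *Let \(\Lambda=1+2/d\), and let \(\mathcal P\supseteq\Lambda B_m\) be compact and convex. Then*

\[
\text{Loss}:=\min_{\mathcal P}\tilde D-\min_{\mathcal P}L\ \ge\ \max\{z^*-\text{Reward},\ \text{GoalVio}\}.
\]

**Proof.** We have \(\text{GoalVio}=\max_{u\in B_m}\{u^\top\sum_ty^t-Th(u)\}\), so \(\min_{\mathcal P}L\le\text{Reward}-\Lambda\,\text{GoalVio}\). Weak duality gives \(\tilde D\ge z^*\), and the first bound follows.

By A2, \(\tilde D(p)\ge T(d\|p\|_2-1)\), while \(\tilde D(0)\le T\). So a minimizer \(p^*\) of \(\tilde D\) has \(\|p^*\|_2\le2/d\). Hence \(\tilde D(p^*)\ge L(p^*)\ge\text{Reward}-(2/d)\text{GoalVio}\), which gives the second bound. \(\square\)

### 2.2 Stochastic Input Models

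Let \(\mathcal T=\{1,\dots,T\}\) and \(\mathcal I=\{1-H,\dots,T\}\), where \(H\ge0\). The sets \(\Omega^s\) with \(s\le0\) are historical data, observed before the first decision. A sum over \(s\le t\) includes these indices.

**Definition 1.** A *profile set* is a closed convex set \(\mathcal G\subseteq[0,1]^{\mathcal I}\) with \(0\in\mathcal G\) and \(\mathbf 1-\mathcal G=\mathcal G\). In the *convex input model* \(\mathcal G\), the sets \(\Omega^s\) are independent. Their unknown laws \(\mu_s\) satisfy \((\mu_s(A))_{s\in\mathcal I}\in\mathcal G\) for every Borel family \(A\) of local sets.

The conditions \(0\in\mathcal G\) and \(\mathbf 1-\mathcal G=\mathcal G\) only reflect the empty event and complementation. Taking \(\mathcal G\) to be the constant vectors gives IID input. The affine sequences give a linear trend, and the whole cube gives an oblivious adversary.

**Definition 2** ([9]). In the *grouped random permutation model*, \(H=0\) and \(\mathcal T\) is partitioned into groups \(\mathcal T^k\) of sizes \(T_k\). An adversary picks \(T_k\) local sets for each group. They are assigned to the steps of \(\mathcal T^k\) in uniformly random order, independently across groups. The profile set of this model consists of the vectors in \([0,1]^T\) that are constant on each group.

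We call a model of either kind an *input model*, and write \(\mu_s\) for the marginal law of \(\Omega^s\). For \(E\subseteq\mathcal T\) and a function \(\psi\) of the local set, write

\[
\tilde\mu_E\psi=\sum_{s\in E}\psi(\Omega^s),\qquad \mu_E\psi=\mathbb E[\tilde\mu_E\psi].
\]

The subscript is omitted when \(E=\mathcal T\).

In any input model, if \(0\le\psi\le1\), then \((\mathbb E\psi(\Omega^s))_s\in\mathcal G\), because \(\psi=\int_0^1\mathbf 1\{\psi>x\}\,dx\). If \(|\psi|\le1\), this vector lies in the symmetric convex set \(\mathcal F=2\mathcal G-\mathbf 1\).

The *minimax risk* of a model is

\[
\mathcal R^*=\inf_{\text{algorithms}}\ \sup_{\Psi,\ \text{inputs}}\ \max\{\mathbb E[z^*-\text{Reward}],\ \mathbb E[\text{GoalVio}]\}.
\]

Algorithms may randomize, and they know \(T\), \(d\), \(\Psi\) and the model.

### 2.3 The Complexity Measure

**Definition 3.** For \(t\in\mathcal T\), let

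\[
u_t=\max\Big\{\sum_{s=1}^Tf_s:\ f\in\mathcal F,\ \sum_{s\le t}f_s^2\le1\Big\},\qquad \sigma_t=u_t+\sqrt T, \tag{3}
\]

\[
\gamma_t=\max\Big\{\sum_{s=1}^tg_s:\ g\in\mathcal G,\ \sum_{s=1}^Tg_s\le\sigma_t\Big\},\qquad \Gamma=\max_{t\in\mathcal T}\gamma_t. \tag{4}
\]

For a partition, let \(n_k(t)=|\mathcal T^k\cap\{1,\dots,t\}|\). The Cauchy–Schwarz inequality gives

\[
u_t=\sum_{k:\,n_k(t)=0}T_k+\Big(\sum_{k:\,n_k(t)>0}\frac{T_k^2}{n_k(t)}\Big)^{1/2}. \tag{5}
\]

Then \(\gamma_t\) is the value of a fractional knapsack problem with profits \(n_k(t)\), weights \(T_k\) and capacity \(\sigma_t\).

In every model, \(\sigma_t\) is nonincreasing, \(\sigma_t\le2T\) and \(\sigma_T\le2\sqrt T\). Since the constant vectors belong to \(\mathcal G\),

\[
t\min\{1,\sigma_t/T\}\le\gamma_t\le\min\{t,\sigma_t\},\qquad \sqrt T\le\Gamma\le T. \tag{6}
\]

Our main result is the following.

**Theorem 2.** *There are absolute constants \(c_0,T_0>0\) and a constant \(C(m,d)\) such that every input model with \(T\ge T_0\) satisfies*

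\[
c_0\,\Gamma\ \le\ \mathcal R^*\ \le\ C(m,d)\,\Gamma .
\]

By (6), a sequence of models therefore has risk \(o(T)\) if and only if \(u_{\lceil\varepsilon T\rceil}=o(T)\) for every \(\varepsilon\in(0,1)\).

The same rate holds under hard capacities in network revenue management. Suppose that \(\Psi=\{y\le b\}\), that every local set contains the void decision \(0\), and that all impacts have entries in \(\{0\}\cup[\delta,1]\) for a fixed \(\delta>0\). Simulate the algorithm, and replace a decision by \(0\) if it uses a resource whose simulated consumption then exceeds its capacity. At most \(m(1+\text{GoalVio}/\delta)\) decisions change. So the regret remains \(O(\Gamma)\), and there is no violation. The instances in our lower bound are of this form.

The upper bound uses the model through the next lemma.

**Lemma 3.** *Fix an input model, \(t\in\mathcal T\) and \(E\subseteq\mathcal T\).*

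*(a) Every \(g\in\mathcal G\) satisfies \(\sum_{s=1}^tg_s\le\Gamma(1+\sum_{s=1}^Tg_s/\sigma_t)\). Consequently,*

\[
\mu_{\{1,\dots,t\}}\psi\le\Gamma\,(\beta+\mu\psi/\sigma_t)\qquad\text{whenever }0\le\psi\le\beta. \tag{7}
\]

*(b) There are weights \((w^t_s)_{s\le t}\), depending only on the model, with the following property. If \(|\psi|\le1\) and \(X\) is either*

\[
\Big(\sum_{s\le t}w^t_s\psi(\Omega^s)-\mu\psi\Big)\Big/\sigma_t\qquad\text{or}\qquad(\tilde\mu_E\psi-\mu_E\psi)/\sqrt T,
\]

*then \(\mathbb Ee^{\theta|X|}\le2e^{\theta+\theta^2/2}\) for all \(\theta\ge0\).*

*(c) If \(0\le\psi\le1\), then \(\|\tilde\mu_E\psi\|_{L^4}\le C(1+\mu_E\psi)\) for an absolute constant \(C\).*

**Proof.** For (a), the vector \(\sigma_tg/(\sigma_t+\sum_{s=1}^Tg_s)\) is feasible in (4).

For (b), the minimax theorem and the symmetry of \(\mathcal F\) give

\[
u_t=\max_{f\in\mathcal F}\inf_w\Big\{\|w\|_2+\sum_{s=1}^Tf_s-\sum_{s\le t}w_sf_s\Big\}
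=\min_w\Big\{\|w\|_2+\max_{f\in\mathcal F}\Big|\sum_{s=1}^Tf_s-\sum_{s\le t}w_sf_s\Big|\Big\}.
\]

Let \(w^t\) be a minimizer. For a partition, (5) shows that we may take \(w^t_s=T_k/n_k(t)\) for \(s\in\mathcal T^k\). Both \(\|w^t\|_2\) and the bias of the estimate are at most \(\sigma_t\). For independent inputs, (b) now follows from Hoeffding's lemma.

For (c) with independent inputs, use \(\mathbb E\exp(\theta\tilde\mu_E\psi)\le\exp((e^\theta-1)\mu_E\psi)\) with \(\theta=1/(1+\mu_E\psi)\).

Finally, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [13, Theorem 4]. Applying this to each group transfers the exponential moment bounds to the grouped model. \(\square\)

## 3 The Lower Bound

Let \(b=\lceil T/4\rceil\) and \(\Psi=\{y:y_1\le b/T\}\). We use three local sets: a *high* request \(\{0,(1,e_1)\}\), a *low* request \(\{0,(1/2,e_1)\}\), and a *void* request \(\{0\}\). They satisfy A1 and A2.

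Put \(R=z^*-\text{Reward}+\text{GoalVio}\). Discarding acceptances in excess of \(b\) shows that \(R\ge0\). Let \(N_H\) and \(N_L\) count the high and low requests in \(\mathcal T\). Suppose that \(n\) low requests arrive in steps \(1,\dots,t\), and that \(x\) of them are accepted. Then

\[
R\ge x/2\ \text{ if }N_H\ge b,\qquad R\ge(n-x)/2\ \text{ if }N_H+N_L\le b. \tag{8}
\]

In the first case, \(z^*=b\) and \(\text{Reward}\le b+\text{GoalVio}-x/2\). In the second, the offline optimum accepts every request.

**Proof of the lower bound in Theorem 2.** For each algorithm, it suffices to find an input with \(\mathbb ER=\Omega(\Gamma)\). We first treat a convex model. Choose \(t\) with \(\gamma_t=\Gamma\), and let \(f\) and \(g\) be optimal in (3) and (4).

*Case 1: \(u_t\ge256\sqrt T\).* Under the input \(\mathbb P^\pm\), step \(s\) is high with probability \(1/4\pm f_s/16\), low with probability \(g_s/64\), and void otherwise. The high and low profiles each lie in \(\mathcal G/2\). Hence they, their sum and the complements all lie in \(\mathcal G\), and both inputs belong to the model.

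Under \(\mathbb P^+\), the mean of \(N_H\) is \(T/4+u_t/16\). Under \(\mathbb P^-\), the mean of \(N_H+N_L\) is at most \(T/4-u_t/32\), since \(\sigma_t\le2u_t\). Chebyshev's inequality gives

\[
\mathbb P^+(N_H<b)\le\tfrac1{64},\qquad\mathbb P^-(N_H+N_L>b)\le\tfrac1{64}.
\]

Under both inputs, \(n\) has mean \(\Gamma/64\) and variance at most its mean. So \(\mathbb P^\pm(n<\Gamma/128)\le256/\Gamma\le1/8\) for large \(T\).

At step \(s\), the \(\chi^2\)-divergence between the two laws is at most \((f_s^2/64)(16/3+2)\le f_s^2/8\). The observations up to time \(t\) therefore have relative entropy at most \(1/8\). By Pinsker's inequality, their total variation distance is at most \(1/4\). Thus

\[
\mathbb P^+(x\ge n/2)+\mathbb P^-(x<n/2)\ge3/4.
\]

By (8), one of the two inputs has \(R\ge\Gamma/512\) with probability at least \(3/8-1/64-1/8\).

*Case 2: \(u_t<256\sqrt T\).* Now \(\Gamma\le257\sqrt T\). Take IID input that is high with probability \(1/4\) and low with probability \(1/\sqrt T\). Define \(n\) and \(x\) using the first \(\lfloor T/2\rfloor\) steps.

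For large \(T\), with probability at least \(1/2\), we have \(\sqrt T/4\le n\le\sqrt T\), and the number of high requests in these steps is within \(\sqrt T\) of \(T/8\). Condition on any such first half. By the central limit theorem, each of the two events in (8) has probability at least an absolute constant \(c_1>0\). Hence \(\mathbb ER\ge c_1\sqrt T/16\).

For a partition, the inputs just constructed are IID within each group. Conditioned on the multiset of requests in every group, they are grouped random permutations. So some choice of multisets has \(\mathbb ER=\Omega(\Gamma)\). \(\square\)

The same requests show why the model must be known.

**Proposition 4.** *For \(T\) divisible by \(4\), there are two partitions with \(\Gamma=\Theta(\sqrt T)\) such that any algorithm not told which one is in force has risk \(\Omega(T)\) on one of them.*

**Proof.** In both partitions, groups 1 and 2 alternate until time \(T/2\). The second half belongs to group 1 in the first partition, and to group 2 in the second. Appendix A shows that \(\Gamma=\Theta(\sqrt T)\).

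Let the requests of group 1 be independently high or low with equal probability, and let those of group 2 be void. The first half has the same law under both partitions, with \(\mathbb En=T/8\). Under the first partition, \(N_H\ge b\) with probability \(1-o(1)\). Under the second, \(N_H+N_L=b\). By (8), the two values of \(\mathbb ER\) sum to at least \(T/16-o(T)\). Now condition on the multisets as before. \(\square\)

## 4 An Optimal Algorithm for Every Input Model

In this section, \(\mathcal P=[-\Lambda,\Lambda]^m\) and \(\|\cdot\|\) is the \(\ell_\infty\)-norm. The letter \(C\) denotes constants that depend only on \(m\) and \(d\).

### 4.1 The Algorithm

Let \(\kappa_j=2^j\Gamma\), and let \(j_0\) be the least integer with \(2^{j_0/2}\ge48(m+1)\). Divide \(\mathcal T\) into the *epochs*

\[
E_j=\{t:\kappa_j/2<\sigma_t\le\kappa_j\}\quad(j>j_0),\qquad E_{j_0}=\{t:\sigma_t\le\kappa_{j_0}\}.
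\]

Empty epochs are ignored throughout. The epochs are intervals, they arrive in *decreasing* order of \(j\), and \(T\in E_{j_0}\). There are at most \(\log_2(4T/\Gamma)\le C\Gamma\) of them.

Let \(t_j\) be the first step of \(E_j\), and put \(\hat\mu_j\psi=\sum_{s\le t_j}w_s^{t_j}\psi(\Omega^s)\). The mean dual function and its forecast are

\[
D(p)=\mu\phi_p+Th(p),\qquad\hat D_j(p)=\hat\mu_j\phi_p+Th(p).
\]

The weights can be negative, so \(\hat D_j\) need not be convex. For compact convex \(S\subseteq\mathcal P\), let \(\Delta_S=D-\min_SD\). Put \(\Delta=\Delta_{\mathcal P}\) and \(\hat\Delta_j=\hat D_j-\min_{\mathcal P}\hat D_j\).

At step \(t\), the algorithm plays the best response to a multiplier \(p^t\). It records the functions

\[
\text{Cost}_j(p)=\sum_{t\in E_j}c(p,p^t)(\Omega^t),\qquad\text{Cost}=\sum_{j>j_0}\text{Cost}_j .
\]

It uses two subroutines. The first is \(\text{Gibbs}(G,\kappa)\), the distribution on \(\mathcal P\) with density proportional to \(e^{-G/\kappa}\). The second acts on *slices*, which are the sets obtained from \(\mathcal P\) by fixing some coordinates.

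**Procedure** \(\text{Center}(S,G,\kappa)\)

1. If \(S\) is a point, return it. Otherwise, let \(\hat p\) minimize \(G\) over \(S\).
2. Find the largest \(a\in\{1,1/2,1/4,\dots\}\) for which some \(z\in S\) has \(\|z-\hat p\|=4a\) and \(G(z)\le G(\hat p)+\kappa a^{1/4}\).
3. Pick \(i\) with \(|z_i-\hat p_i|=4a\). Pick \(v\in a\mathbb Z\) between \(z_i\) and \(\hat p_i\), at distance at least \(a\) from both.
4. Return \(\text{Center}(S\cap\{p:p_i=v\},G,\kappa)\).

The number \(a\) in line 2 exists whenever \(G\) is Lipschitz.

**Algorithm 1.** In each epoch \(E_j\), after seeing \(\Omega^{t_j}\):

1. If \(j>j_0\), compute \(q_j=\text{Center}(\mathcal P,\hat D_j,\kappa_j)\) and test whether
\[
\hat\mu_jc(p,q_j)\le2^{j/2}\big(\kappa_j+\hat\Delta_j(p)\big)\quad\text{for all }p\in\mathcal P. \tag{9}
\]
If so, let \(\pi_j\) be the point mass at \(q_j\). If not, let \(\pi_j=\text{Gibbs}(\hat D_j,\kappa_j)\).
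2. If \(j=j_0\), let \(\pi_j=\text{Gibbs}(\hat D_j-\text{Cost},\kappa_j)\).
3. For each \(t\in E_j\), draw \(p^t\sim\pi_j\) independently and play the best response to \(p^t\).

Any single epoch can lose an amount of order \(\Gamma\), so bounding the epochs separately would give \(\Gamma\log T\). The purpose of Center is to make the losses summable. The test (9) guards against rare large forecast errors. The last epoch solves the residual problem, and so corrects the imbalance left by the earlier ones.

### 4.2 Deterministic Bounds on the Dual Side

A *cut* is a triple \((a,i,v)\) with *scale* \(a\in\{1,1/2,\dots\}\), coordinate \(i\) and position \(v\in a\mathbb Z\). It replaces a slice \(S\) by \(S\cap\{p:p_i=v\}\).

The cut is *\((M,\kappa)\)-admissible for \(S\)* if there are *witnesses* \(z^-,z^+\in S\) with \(z_i^-\le v-a\) and \(z_i^+\ge v+a\), such that

\[
\Delta_S(z^\pm)\le M\kappa a^{1/4},\qquad\|p-z^\pm\|\le Ma\Big(1+\frac{\Delta_S(p)}{\kappa a^{1/4}}\Big)\quad\text{for all }p\in S. \tag{10}
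\]

Let \(\mathcal N_j^M(S)\) be the set of points reachable from \(S\) by successive \((M,\kappa_j)\)-admissible cuts. This set is determined by \(D\), so it is not random.

**Lemma 5.** *Let \(e=\hat D_j-D\) and \(X\ge1\). Suppose that \(|e(p)-e(q)|\le X\kappa_j\|p-q\|^{1/2}\) on \(\mathcal P\). Then \(q_j\in\mathcal N^M_j(\mathcal P)\) for every \(M\ge CX^4\).*

**Proof.** Consider one call of Center, and put \(\tau=\kappa_ja^{1/4}\). We use \(\hat p\) and \(z\) as the witnesses.

Suppose first that \(6Xa^{1/4}\le1\). Then \(|e(p)-e(\hat p)|\le\tau/2\) whenever \(\|p-\hat p\|\le8a\). Since \(a<1\) is maximal, every \(p\in S\) with \(\|p-\hat p\|=8a\) has \(\hat D_j(p)>\hat D_j(\hat p)+\tau\). Hence it has \(D(p)\ge D(\hat p)+\tau/2\). By convexity of \(D\),

\[
\Delta_S(p)\ge D(p)-D(\hat p)\ge\frac{\tau\|p-\hat p\|}{16a}\qquad\text{for }p\in S\text{ with }\|p-\hat p\|\ge8a .
\]

So the minimizers of \(D\) on \(S\) lie within \(8a\) of \(\hat p\). This gives \(\Delta_S(\hat p)\le\tau/2\) and \(\Delta_S(z)\le2\tau\). Thus (10) holds with \(M=16\).

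Otherwise, \(1/a<(6X)^4\). All distances in \(\mathcal P\) are then at most \(2\Lambda\le CX^4a\). Both witnesses satisfy \(\Delta_S\le\tau+X\kappa_j\sqrt{2\Lambda}\le CX^2\tau\). \(\square\)

The next lemma is the core of the upper bound. It controls the total cost of all points that Center might return, over all epochs at once.

**Lemma 6.** *Let \(M\ge2\), and let \(J\) be a finite nonempty set of integers. Let \((\nu_j)_{j\in J}\) be nonnegative measures on local sets such that*

\[
\sum_{j\in J,\ j\ge l}\nu_j\psi\le\Gamma(\beta+2\mu\psi/\kappa_l)\qquad\text{for all }l\in J\text{ and }0\le\psi\le\beta. \tag{11}
\]

*Then \(|\mathcal N_j^M(\mathcal P)|\le M^C\) for each \(j\), and every \(p\in\mathcal P\) satisfies*

\[
\sum_{j\in J}\ \sum_{q\in\mathcal N_j^M(\mathcal P)}\nu_jc(p,q)\le M^C\,\Gamma\Big(1+\frac{\Delta(p)}{\kappa_{\min J}}\Big).
\]

**Proof.** We suppress the superscript \(M\), and start with two facts about cuts.

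*(i) For a given slice \(S\), at most \(m(2M+1)\) cuts of each scale are admissible for some \(\kappa\).* Indeed, fix a minimizer \(p^*\) of \(D\) on \(S\). By (10), both witnesses are within \(Ma\) of \(p^*\), so \(|v-p_i^*|\le Ma\).

*(ii) Let a cut of scale \(a\) be \((M,\kappa)\)-admissible for \(S\), and let it produce \(S'\). Then every cut that is \((M,\kappa)\)-admissible for \(S\) or for \(S'\) has scale \(a'\le M^Ca\).* Indeed, the segment \([z^-,z^+]\) meets \(S'\), so \(\Delta_S\le\Delta_{S'}+M\kappa a^{1/4}\) on \(S'\). The witnesses of the second cut therefore have \(\Delta_S\le M\kappa(a^{1/4}+a'^{1/4})\). They are at least \(2a'\) apart, so (10) gives

\[
a'\le Ma\big(1+M+M(a'/a)^{1/4}\big).
\]

If \(a'\ge a\), this implies \((a'/a)^{3/4}\le3M^2\).

By (i) and (ii), at most \(M^C\) cuts are admissible for a given \(S\) and a given \(\kappa\). A chain has at most \(m\) cuts, so \(|\mathcal N_j(S)|\le M^C\).

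We now prove the following claim by induction on \(\dim S\), for all families satisfying (11). The constant may grow at each of the \(m\) levels. If every cut that is admissible for \(S\) at some \(\kappa_j\), \(j\in J\), has scale at most \(\bar a\), then

\[
\sum_{j\in J}\sum_{q\in\mathcal N_j(S)}\nu_jc(p,q)\le M^C\Gamma\Big(\bar a^{1/4}+\frac{\Delta_S(p)}{\kappa_{\min J}}\Big)\qquad\text{for all }p\in S. \tag{12}
\]

The lemma is the case \(S=\mathcal P\), \(\bar a=1\). If \(S\) is a point, the claim holds because \(c(p,p)=0\).

For the inductive step, fix \(p\in S\) and a cut \((a,i,v)\) that produces \(S'\). Let \(J'\) be the set of \(j\in J\) for which this cut is \((M,\kappa_j)\)-admissible, and assume \(J'\neq\emptyset\). Let \(l=\min J'\), and take the witnesses for \(\kappa_l\). Put \(z=z^-\) if \(p_i\ge v\), and \(z=z^+\) otherwise.

There is \(\alpha\in(0,1]\) with \(\bar p=\alpha p+(1-\alpha)z\in S'\), and \(1/\alpha\le\|p-z\|/a\). Set \(U=a^{1/4}+\Delta_S(p)/\kappa_l\). By (10),

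\[
\|p-z\|\le MU,\qquad a^{1/4}\le M\alpha U. \tag{13}
\]

Consider the function \(\psi=\alpha\phi_p+(1-\alpha)\phi_z-\phi_{\bar p}\), which is the same for all \(j\in J'\). It satisfies \(0\le\psi\le2m\alpha\|p-z\|\). By convexity of \(h\), (10) and (13),

\[
\mu\psi+\Delta_S(\bar p)\le\alpha\Delta_S(p)+(1-\alpha)\Delta_S(z)\le2M^2\alpha\kappa_lU. \tag{14}
\]

Hence (11) gives \(\sum_{j\in J'}\nu_j\psi\le M^C\Gamma\alpha U\).

Condition (11) is inherited by \(J'\). By (ii), the induction hypothesis applies to \(S'\) and \(J'\) with \(\bar a=M^Ca\). Using \(\Delta_{S'}(\bar p)\le\Delta_S(\bar p)\), (13) and (14), we get

\[
\sum_{j\in J'}\sum_{q\in\mathcal N_j(S')}\nu_jc(\bar p,q)\le M^C\Gamma\alpha U .
\]

For every \(q\), (2) gives

\[
\alpha c(p,q)\le\alpha c(p,q)+(1-\alpha)c(z,q)=c(\bar p,q)+\psi.
\]

Since \(|\mathcal N_j(S')|\le M^C\), this cut contributes at most \(M^C\Gamma U\) to the left side of (12).

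It remains to sum \(U\) over the cuts. By (i), the terms \(a^{1/4}\) sum to at most \(CM\bar a^{1/4}\). Each index \(l\) arises from at most \(M^C\) cuts, so the terms \(1/\kappa_l\) sum to at most \(2M^C/\kappa_{\min J}\). This proves (12). \(\square\)

We use the lemma in two ways. First, the measures \(\nu_j=\mu_{E_j}\) with \(j>j_0\) satisfy (11), by (7) at the last step of \(E_l\). Second, the single measure \(\nu_j=2^{-j}\mu\) satisfies (11), and this gives

\[
\mu c(p,q)\le M^C\big(\kappa_j+\Delta(p)\big)\qquad\text{for }p\in\mathcal P,\ q\in\mathcal N_j^M(\mathcal P). \tag{15}
\]

### 4.3 Bounds on the Forecast Errors

The letter \(Z\) denotes a nonnegative random variable whose \(n\)-th moment is bounded in terms of \(n\), \(m\) and \(d\) alone, for every \(n\). It may change between occurrences, but it does not depend on a multiplier over which a statement is quantified. Fixed powers of such variables, sums and products of boundedly many of them, and deterministic convex combinations are of the same kind.

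We use Kolmogorov's continuity theorem in the following form [20, Theorem I.2.1]. Suppose that a continuous process \(e\) on \(\mathcal P\) satisfies \(\|e(p)-e(q)\|_{L^n}\le A\|p-q\|\) for some \(n>2m\). Then

\[
\Big\|\sup_{p\ne q}\frac{|e(p)-e(q)|}{\|p-q\|^{1/2}}\Big\|_{L^n}\le C(n,m,\Lambda)\,A .
\]

Apply Lemma 3(b) to \(\phi_0\) and to \((\phi_p-\phi_q)/(m\|p-q\|)\). It follows that the hypothesis of Lemma 5 holds with \(X=Z\). It also follows that, for each fixed \(j\) and \(E\),

\[
\sup_{\mathcal P}|\hat D_j-D|\le Z\kappa_j,\qquad\sup_{p\in\mathcal P}|(\tilde\mu_E-\mu_E)\phi_p|\le Z\sqrt T. \tag{16}
\]

Thus \(q_j\in\mathcal N_j^{M_j}(\mathcal P)\) for a random \(M_j\in\{2,4,8,\dots\}\) with \(M_j\le Z\). In particular, \(\mathbb P(M_j=M)\) decays faster than every power of \(M\), uniformly in \(j\). For any nonnegative random function \(\zeta\) on \(\mathcal P\), the triangle and Cauchy–Schwarz inequalities give

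\[
\|\zeta(q_j)\|_{L^n}\le\sum_{M=2,4,\dots}\mathbb P(M_j=M)^{1/(2n)}\sum_{q\in\mathcal N_j^M(\mathcal P)}\|\zeta(q)\|_{L^{2n}}. \tag{17}
\]

This needs no independence between \(\zeta\) and \(q_j\).

Best responses are discontinuous in the multiplier, so we bound their errors only pointwise. Let

\[
\xi_j(q)=\frac{\|(\hat\mu_j-\mu)y_q\|_1}{\kappa_j}+\frac{\|(\tilde\mu_{E_j}-\mu_{E_j})y_q\|_1+\|(\tilde\mu-\mu)y_q\|_1}{\sqrt T}.
\]

By Lemma 3(b) and Hölder's inequality, \(\mathbb Ee^{\xi_j(q)}\le C\) for each fixed \(q\). Then (17) gives \(\xi_j(q_j)\le Z\). By (2) and (16), all \(p,q\in\mathcal P\) satisfy

\[
|(\hat\mu_j-\mu)c(p,q)|\le(Z+C\xi_j(q))\kappa_j,\qquad|(\tilde\mu_{E_j}-\mu_{E_j})c(p,q)|\le(Z+C\xi_j(q))\sqrt T. \tag{18}
\]

Below, \(\mathbb E_{q\sim\pi}\) averages over \(q\) only.

**Lemma 7.** *Let \(G\) be a random Lipschitz function on \(\mathcal P\), and let \(A\ge0\) be a random variable with*

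\[
\Delta/2-A\kappa_j\ \le\ G-\min_{\mathcal P}D\ \le\ \Delta+A\kappa_j .
\]

*Then \(\pi=\text{Gibbs}(G,\kappa_j)\) satisfies*

\[
\mathbb E_{q\sim\pi}\nabla G(q)^\top(q-p)\le m\kappa_j\ \text{ for all }p\in\mathcal P,\qquad\mathbb E_{q\sim\pi}\xi_j(q)\le2A+Z.
\]

**Proof.** The vector field \(q\mapsto e^{-G(q)/\kappa_j}(q-p)\) has nonnegative outward flux through the boundary of \(\mathcal P\). The divergence theorem gives the first inequality.

For the second, let \(\pi_0=\text{Gibbs}(\Delta,2\kappa_j)\), which is not random. If \(p^*\) minimizes \(D\) on \(\mathcal P\), then \(\Delta((q+p^*)/2)\le\Delta(q)/2\). Hence

\[
\int_{\mathcal P}e^{-\Delta/\kappa_j}\ge2^{-m}\int_{\mathcal P}e^{-\Delta/(2\kappa_j)},
\]

and so \(d\pi/d\pi_0\le2^me^{2A}\). By Jensen's inequality,

\[
\mathbb E_{q\sim\pi}\xi_j(q)\le\log\mathbb E_{q\sim\pi}e^{\xi_j(q)}\le2A+m+\log\mathbb E_{q\sim\pi_0}e^{\xi_j(q)} .
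\]

The last term is nonnegative, and its exponential has mean at most \(C\). \(\square\)

### 4.4 Primal Analysis for Algorithm 1

We first give a coarse bound for one epoch, valid for either outcome of the test.

**Lemma 8.** *For \(j>j_0\), the test (9) fails with probability at most \(C4^{-j}\). Moreover,*

\[
\text{Cost}_j(p)\le2^{1-j/2}\Delta(p)+2^{j/2}Z\Gamma\qquad\text{for all }p\in\mathcal P .
\]

**Proof.** By (16), \(|\hat\Delta_j-\Delta|\le Z\kappa_j\). With (15), (18) and \(\xi_j(q_j)\le Z\), this gives \(\hat\mu_jc(p,q_j)\le Z(\kappa_j+\hat\Delta_j(p))\) for all \(p\). So the test fails only if \(Z>2^{j/2}\), which has probability at most \(4^{-j}\mathbb EZ^4\).

Let \(\psi_p=\mathbb E_{q\sim\pi_j}c(p,q)\), so that \(0\le\psi_p\le C\). We claim that

\[
\mathbb E_{q\sim\pi_j}\xi_j(q)\le Z,\qquad\mu\psi_p\le2^{j/2}(\Delta(p)+Z\kappa_j)\ \text{ for all }p. \tag{19}
\]

If the test passes, this follows from (9) and (18). Suppose it fails. For almost every \(q\), we have \(\nabla\hat D_j(q)=T\nabla h(q)-\hat\mu_jy_q\). By (2) and convexity of \(h\),

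\[
\begin{aligned}
\mu c(p,q)&\le D(p)-D(q)+(T\nabla h(q)-\mu y_q)^\top(q-p)\\
&\le\Delta(p)+\nabla\hat D_j(q)^\top(q-p)+C\kappa_j\xi_j(q).
\end{aligned}
\]

Lemma 7, with \(G=\hat D_j\) and \(A=Z\), now gives (19).

Inequality (7) is deterministic, so it applies to the random function \(\psi_p\). Together with (18) and (19), it yields

\[
\tilde\mu_{E_j}\psi_p\le C\Gamma+2^{1-j}\mu\psi_p+Z\sqrt T\le2^{1-j/2}\Delta(p)+2^{j/2}Z\Gamma .
\]

Finally, \(\text{Cost}_j(p)-\tilde\mu_{E_j}\psi_p\) is affine in \(p\). Given all local sets, its coefficients are sums of at most \(T\) independent, centered and bounded variables. So it is at most \(Z\sqrt T\) on \(\mathcal P\). \(\square\)

The right multiplier is known only in hindsight, so we need to bound Cost at every \(p\) simultaneously. We reduce this to one fixed point in each level set of \(\Delta\).

**Lemma 9.** *The nonnegative variable \(V=\max_{\mathcal P}(\text{Cost}-\Delta/2)\) satisfies \(\mathbb EV\le C\Gamma\).*

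**Proof.** Fix an integer \(n>j_0\). It suffices to show that \(\mathbb P(V>\kappa_n/2)\le C4^{-n}\). Let \(p_0\) be the centroid of the convex body \(Q=\{p\in\mathcal P:\Delta(p)\le\kappa_n\}\).

*Step 1: the cost at \(p_0\).* Put \(Y=\sum_{j\ge n}\tilde\mu_{E_j}c(p_0,q_j)\). By (17), Lemma 3(c) and Lemma 6,

\[
\|Y\|_{L^2}\le C\sum_M\max_j\mathbb P(M_j=M)^{1/4}\sum_{j\ge n}\sum_{q\in\mathcal N_j^M(\mathcal P)}\big(1+\mu_{E_j}c(p_0,q)\big)\le C\Gamma .
\]

Here we used \(\Delta(p_0)\le\kappa_n\) and the fact that there are at most \(C\Gamma\) epochs.

Outside an event of probability \(C4^{-n}\), all tests with \(j\ge n\) pass. Applying Lemma 8 to the epochs \(j_0<j<n\) then gives

\[
\text{Cost}(p_0)\le Y+5\cdot2^{-j_0/2}\kappa_n+2^{n/2}Z\Gamma. \tag{20}
\]

*Step 2: the cost at other points.* For \(p\in\mathcal P\), set

\[
\theta=\frac{\kappa_n}{\kappa_n+\Delta(p)},\qquad\varepsilon=\frac\theta{m+1},\qquad p'=p_0-\varepsilon(p-p_0).
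\]

We check that \(p'\in Q\). Let \(p^*\) minimize \(D\) on \(\mathcal P\). By convexity, \(z=(1-\theta)p^*+\theta p\) lies in \(Q\). The Minkowski–Radon theorem [8] states that \(-(Q-p_0)\subseteq m(Q-p_0)\) for a convex body \(Q\subset\mathbb R^m\) with centroid \(p_0\). So \(z'=p_0-(z-p_0)/m\) lies in \(Q\), and

\[
p'=\frac m{m+1}z'+\frac1{m+1}\big((1-\theta)p^*+\theta p_0\big)\in Q .
\]

Let \(\psi=\varepsilon\phi_p+\phi_{p'}-(1+\varepsilon)\phi_{p_0}\). Since \(\varepsilon p+p'=(1+\varepsilon)p_0\), convexity gives \(0\le\psi\le C\) and \(\mu\psi\le\varepsilon\Delta(p)+\Delta(p')\le2\kappa_n\).

Let \(E=\mathcal T\setminus E_{j_0}\). By (7) and (16), \(\tilde\mu_E\psi\le2^{1-j_0}\kappa_n+Z\Gamma\), uniformly in \(p\). The function Cost is nonnegative, and it differs from \(p\mapsto\tilde\mu_E\phi_p\) by an affine function. Therefore, when (20) holds,

\[
\varepsilon\,\text{Cost}(p)\le(1+\varepsilon)\text{Cost}(p_0)+\tilde\mu_E\psi\le12\cdot2^{-j_0/2}\kappa_n+\big(2Y+2^{n/2}Z\Gamma\big).
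\]

The first term on the right is at most \(\kappa_n/(4(m+1))\), by the choice of \(j_0\). The second obeys the same bound outside an event of probability \(C4^{-n}\), by Markov's inequality for \(Y^2\) and \(Z^4\). When both bounds hold,

\[
\text{Cost}(p)\le\frac{\kappa_n}{2\theta}=\frac{\kappa_n+\Delta(p)}2\qquad\text{for all }p\in\mathcal P. \qquad\square
\]

**Proof of the upper bound in Theorem 2.** Write \(\kappa,\pi,\xi\) for \(\kappa_{j_0},\pi_{j_0},\xi_{j_0}\). Let \(G=\hat D_{j_0}-\text{Cost}\) and \(\tilde G=\tilde D-\text{Cost}\). We have \(0\le\text{Cost}\le\Delta/2+V\). By (16), Lemma 7 therefore applies to \(G\) with \(A=Z+V/\kappa\), and

\[
\min_{\mathcal P}\tilde G\ge\min_{\mathcal P}\tilde D-V-Z\sqrt T.
\]

We can write \(\tilde G(p)=F(p)+\tilde\mu_{E_{j_0}}\phi_p\), where

\[
F(p)=\sum_{t\in\mathcal T\setminus E_{j_0}}(r^t-p^\top y^t)+Th(p)
\]

is convex. For almost every \(q\), we have \(\nabla\tilde G(q)-\nabla G(q)=(\hat\mu_{j_0}-\tilde\mu)y_q\). So, for all \(p\in\mathcal P\),

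\[
\begin{aligned}
F(p)+\tilde\mu_{E_{j_0}}(r_q-p^\top y_q)&\ge\tilde G(q)+\nabla\tilde G(q)^\top(p-q)\\
&\ge\min_{\mathcal P}\tilde G-\nabla G(q)^\top(q-p)-C\kappa\,\xi(q).
\end{aligned}
\]

Average over \(q\sim\pi\). Given the local sets and the earlier draws, the multipliers of the last epoch are independent with law \(\pi\). As in Lemma 8, the averaged left side is within \(Z\sqrt T\) of \(L(p)\), uniformly in \(p\). By Lemma 7,

\[
\min_{\mathcal P}L\ge\min_{\mathcal P}\tilde G-m\kappa-C\kappa(2A+Z)-Z\sqrt T .
\]

Since \(\kappa\le C\Gamma\), we obtain \(\text{Loss}\le CV+Z\Gamma\). Lemmas 9 and 1 complete the proof. \(\square\)

## 5 A First-Order Algorithm for the Grouped Random Permutation Model

The constant \(C(m,d)\) above grows quickly with \(m\), and we make no claim about the running time of Algorithm 1. For partitions, both drawbacks can be removed at the price of one logarithm.

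In this section, \(\mathcal P=\Lambda B_m\), norms are Euclidean, and \(C\) depends only on \(d\). Write \(\omega_q=(r_q,y_q)\), so that \(\|\omega_q\|^2\le2m\). Define the epochs as before, but with \(j_0=2\). Give epoch \(j\ge3\) the *share* \(\lambda_j=2^{2-j}\), and set \(\lambda_2=1-\sum_{j\ge3}\lambda_j\), summing over the nonempty epochs. Then \(\lambda_j\ge0\) and \(\lambda_j\kappa_j\le4\Gamma\) for all \(j\).

Each epoch produces a plan for the whole horizon, and plan \(j\) is applied to a fraction \(\lambda_j\) of every group. A group that arrives slowly may thus keep using an old plan long after the others have moved on.

**Algorithm 2.** At each step \(t\), say in group \(\mathcal T^k\):

1. If \(t=t_j\), compute *plan \(j\)*. List the steps \(1,\dots,t\) in a fresh uniformly random order \(s_1,\dots,s_t\). Set \(q_1=0\) and \(\eta=1/(\sqrt m\,\sigma_t)\). For \(i=1,\dots,t\), take \(v_i\in\arg\max_{v\in\Psi}q_i^\top v\) and set
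\[
g_i=\frac Tt v_i-w^t_{s_i}y_{q_i}(\Omega^{s_i}),\qquad q_{i+1}=\operatorname{proj}_{\mathcal P}(q_i-\eta g_i).
\]
Store \(q_i\) in the list that plan \(j\) keeps for the group of \(s_i\).
2. Choose \(x_{tj}\ge0\) for the plans with \(t_j<t\), maximizing \(\sum_jx_{tj}\) subject to
\[
\sum_jx_{tj}\le1,\qquad\sum_{s\in\mathcal T^k,\,s\le t}x_{sj}\le\lambda_jT_k\ \text{ for each }j.
\]
Set all other \(x_{tj}\) to zero.
3. Select plan \(j\) with probability \(x_{tj}\), and draw \(p^t\) uniformly from its list for group \(k\). If no plan is selected or the list is empty, use the default \(p^t=0\). Play the best response to \(p^t\).

Here \(w^t_s=T_k/n_k(t)\) for \(s\in\mathcal T^k\), as in Lemma 3. The numbers \(x_{tj}\) depend only on the partition.

**Theorem 10.** *Under the grouped random permutation model with any partition, Algorithm 2 achieves*

\[
\mathbb E\max\{z^*-\text{Reward},\ \text{GoalVio}\}\le C\sqrt m\,\Gamma\log_2(4T/\Gamma).
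\]

*It solves \(O(T\log T)\) linear optimization problems over single local sets and over \(\Psi\).*

**Proof.** Let \(N\le\log_2(4T/\Gamma)\) be the number of epochs. The function

\[
\Phi(r,y)=\min_{p\in\mathcal P}\{r-p^\top y+Th(p)\}
\]

is concave and \(C\)-Lipschitz, and \(\min_{\mathcal P}L=\Phi(\sum_t(r^t,y^t))\). The number \(z^R=\min_{\mathcal P}\tilde D\) does not depend on the permutation. By the minimax theorem, there are \(\omega_s^*\in\operatorname{conv}\Omega^s\) with \(\Phi(\sum_s\omega_s^*)=z^R\). We attach these points to the local sets before they are permuted.

*Step 1: little mass is unassigned.* Let \(U=T-\sum_{t,j}x_{tj}\). The steps \(t_j\) contribute at most \(N\) to \(U\). The other steps of \(E_2\) contribute nothing, because all plans are then available and the shares sum to one.

Consider \(j\ge3\), and let \(t\) be the last step of \(E_j\). Plan \(j\) is unused when \(E_j\) begins. So the steps of group \(k\) in \(E_j\setminus\{t_j\}\) contribute at most \((n_k(t)-\lambda_jT_k)_+\). Let \(n\) be the sum of \(n_k(t)\) over the groups for which this is positive. Apply Lemma 3(a) to the indicator of these groups. Since \(\lambda_j\sigma_t>2\Gamma\),

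\[
n\le\Gamma+\frac{\Gamma n}{\lambda_j\sigma_t}\le\Gamma+\frac n2 .
\]

Hence \(U\le(2\Gamma+1)N\).

*Step 2: each plan is good on the observed sets.* Fix \(j\). Write \(t=t_j\), \(\sigma=\sigma_t\), \(n_k=n_k(t)\) and \(w=w^t\). Put \(\hat\omega_j=\sum_iw_{s_i}\omega_{q_i}(\Omega^{s_i})\).

By (5), \(\|w\|\le\sigma\). Taking \(f\) constant in (3) gives \(T/\sqrt t\le\sigma\). Thus \(\sum_i\|g_i\|^2\le Cm\sigma^2\), and the projected gradient bound [23] gives

\[
\sum_ig_i^\top(q_i-p)\le\frac{\Lambda^2}{2\eta}+\frac\eta2\sum_i\|g_i\|^2\le C\sqrt m\,\sigma\qquad\text{for all }p\in\mathcal P .
\]

Let \(b_s=w_s\omega_s^*\) and \(b=\sum_{s\le t}b_s\). Using \(h(p)\ge p^\top v_i\) and the optimality of best responses, we obtain

\[
\Phi(\hat\omega_j)\ge\sum_i\Big((1,-q_i)^\top b_{s_i}+\frac Tth(q_i)\Big)-C\sqrt m\,\sigma. \tag{21}
\]

Condition on the local sets and on \(s_1,\dots,s_{i-1}\). Then \(q_i\) is fixed, and the mean of \(b_{s_i}\) is the average of the \(t-i+1\) vectors not yet listed. These vectors form a sample without replacement. So their average has \(L^2\)-distance at most \(\sqrt{2m}\,\sigma/\sqrt{t(t-i+1)}\) from \(b/t\).

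Replacing every \(b_{s_i}\) in (21) by \(b/t\) therefore changes the expectation by at most \(C\sqrt m\,\sigma\). After the replacement, each summand is at least \(\Phi(b)/t\). Finally, \(\mathbb E\|b-\sum_{s=1}^T\omega_s^*\|\le\sqrt{2m}\,u_t\), by (5) and the independence of the groups. Hence

\[
\mathbb E\Phi(\hat\omega_j)\ge z^R-C\sqrt m\,\kappa_j. \tag{22}
\]

*Step 3: each plan behaves alike on later sets.* Let \(a_k=\sum_{s\in\mathcal T^k}x_{sj}\le\lambda_jT_k\). Given the local sets and the plans, the mean total outcome of the decisions drawn from the lists of plan \(j\) is

\[
\bar\omega_j=\sum_{k:\,n_k>0}\ \sum_{i:\,s_i\in\mathcal T^k}\frac1{n_k}\sum_{s\in\mathcal T^k}x_{sj}\,\omega_{q_i}(\Omega^s).
\]

For \(s_i\in\mathcal T^k\), put

\[
\zeta_i=\frac1{n_k}\sum_{s\in\mathcal T^k}x_{sj}\big(\omega_{q_i}(\Omega^s)-\omega_{q_i}(\Omega^{s_i})\big).
\]

Then

\[
\|\bar\omega_j-\lambda_j\hat\omega_j\|\le\Big\|\sum_i\zeta_i\Big\|+\sqrt{2m}\sum_k(\lambda_jT_k-a_k). \tag{23}
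\]

Now condition on the order \(s_1,\dots,s_t\), and recall that \(x_{sj}=0\) for \(s\le t\).

Terms from different groups are orthogonal in \(L^2\). To see this, let \(i<i'\) belong to different groups. Condition on \(\Omega^{s_1},\dots,\Omega^{s_{i'-1}}\) and on all sets outside the group of \(s_{i'}\). This determines \(\zeta_i\) and \(q_{i'}\). The unrevealed sets of that group are exchangeable, so \(\zeta_{i'}\) has conditional mean zero.

Within group \(k\), let \(\chi_i\) be the mean of \(\omega_{q_i}(\Omega^{s_i})\) given \(\Omega^{s_1},\dots,\Omega^{s_{i-1}}\). Then

\[
\zeta_i=\frac1{n_k}\sum_{s\in\mathcal T^k}x_{sj}\big(\omega_{q_i}(\Omega^s)-\chi_i\big)-\frac{a_k}{n_k}\big(\omega_{q_i}(\Omega^{s_i})-\chi_i\big).
\]

Two distinct centered draws without replacement have nonpositive expected inner product. Since \(0\le x_{sj}\le1\), the first term has \(L^2\)-norm at most \(\sqrt{2ma_k}/n_k\). The second terms are martingale differences. So the sum of the \(\zeta_i\) over group \(k\) has \(L^2\)-norm at most \(\sqrt{2m}(\sqrt{a_k}+a_k/\sqrt{n_k})\). Combining the groups,

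\[
\mathbb E\Big\|\sum_i\zeta_i\Big\|^2\le4m\sum_{k:\,n_k>0}\Big(a_k+\frac{a_k^2}{n_k}\Big)\le4m(T+\lambda_j^2\kappa_j^2)\le Cm\Gamma^2. \tag{24}
\]

*Step 4: summing up.* The last terms of (23) sum over \(j\) to \(\sqrt{2m}\,U\). By (5), the groups with an empty list in plan \(j\) have total size at most \(\kappa_j\). So the expected number of default steps is at most \(U+4\Gamma N\). The independent draws in line 3 add an error of \(L^2\)-norm at most \(\sqrt{2mT}\). With Step 1, (23) and (24), this gives

\[
\mathbb E\Big\|\sum_t(r^t,y^t)-\sum_j\lambda_j\hat\omega_j\Big\|\le C\sqrt m\,\Gamma N .
\]

By concavity and (22), \(\mathbb E\Phi(\sum_j\lambda_j\hat\omega_j)\ge z^R-C\sqrt m\,\Gamma N\). Since \(\Phi\) is Lipschitz, \(\mathbb E[\text{Loss}]\le C\sqrt m\,\Gamma N\), and Lemma 1 applies.

Each plan solves at most \(2T\) linear optimization problems, and the decisions require \(T\) more. \(\square\)

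## 6 Conclusions

For a fixed number of goal constraints, two features of an input model determine the difficulty of ODMP. One is how accurately totals can be forecast. The other is how early a kind of request can arrive while its total remains below the forecast error. An uneven partition, or a large number of groups, need not be costly.

The optimal dependence on \(m\) remains open, as does the existence of a first-order algorithm without the logarithm in Theorem 10. Profile sets treat all events alike, so they do not express assumptions that use a metric on local sets, such as the Wasserstein budgets of [14]. A characterization for such models would also be of interest.

## A Verifying the Rates in Table 1

Here \(\asymp\) denotes equality up to constant factors. We use (6) and one further observation. If every \(g\in\mathcal G\) satisfies \(\sum_{s=1}^tg_s\le C(t/T)\sum_{s=1}^Tg_s\), then

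\[
\gamma_t\asymp t\min\{1,\sigma_t/T\}. \tag{25}
\]

**Groups that arrive at comparable rates.** Suppose that \(n_k(t)/T_k\asymp t/T\) for all \(k\) and all \(t\ge t_0\). For these \(t\), (5) gives \(\sigma_t\asymp T/\sqrt t\), and (25) gives \(\gamma_t\asymp\sqrt t\). So \(\Gamma=O(t_0+\sqrt T)\), whatever the number of groups.

The partitions of Proposition 4, which form the second row, satisfy this with \(t_0=2\). The \(K\)-periodic partition, into residue classes modulo \(K\), satisfies it with \(t_0=K\). For \(K\ge2\) and \(t=\lfloor K/2\rfloor\), the unseen groups have total size \(\Omega(T)\), so \(\gamma_t=\Omega(K)\).

**Half-half with a preview.** Let \(T\) be even and \(1\le n\le T/4\). Let \(\mathcal T^1=\{n+1,\dots,T/2\}\), and let \(\mathcal T^2\) be its complement. For \(t\le2n\), we have \(\gamma_t\le2n\). For \(t\ge2n\), we have \(\gamma_t\le\sigma_t=O(T/\sqrt n)\). Conversely, \(u_n\ge T/4\) and \(u_{T/2}\ge T/(2\sqrt n)\). By (6), \(\gamma_n\ge n/4\) and \(\gamma_{T/2}\ge T/(4\sqrt n)\).

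**Nearly proportional prefixes.** Let \(H=0\) and \(1\le\rho\le T/2\). Let \(\mathcal G\) consist of the \(g\in[0,1]^T\) with

\[
\Big|\sum_{s=1}^tg_s-\frac tT\sum_{s=1}^Tg_s\Big|\le\rho\qquad\text{for all }t.
\]

This one model contains independent inputs with an unknown period of at most \(\rho\), and IID inputs with up to \(\rho\) obliviously corrupted steps. We have \(u_t\le(T/t)(\sqrt t+2\rho)\). Hence \(\gamma_t\le\rho+t\sigma_t/T\le3\rho+2\sqrt T\). For \(t=\lfloor\rho\rfloor\), the indicator of \(\{t+1,\dots,T\}\) is feasible in (3). So \(u_t\ge T/2\) and \(\gamma_t\ge t/2\).

**Polynomial trends.** Let \(H\le T\), and let \(\mathcal G\) consist of the vectors in \([0,1]^{\mathcal I}\) that are polynomials in \(s\) of degree at most \(\ell\). Constants here may depend on \(\ell\). Put \(n=t+H\).

For \(n>\ell\), equivalence of norms shows that the root mean square of a polynomial over \(s\le t\) is comparable to its largest coefficient in the variable \((s+H)/n\). This gives the upper bound in

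\[
u_t\asymp T\min\{1,\ T^\ell n^{-\ell-1/2}\},
\]

which is trivial for \(n\le\ell\). For the lower bound, take

\[
f_s=\min\{1,T^\ell n^{-\ell-1/2}\}\Big(\frac{s+H}{2T}\Big)^\ell.
\]

Equivalence of norms also gives \(\max_{s\in\mathcal T}g_s\le(C/T)\sum_{s=1}^Tg_s\) for \(g\in\mathcal G\). By (25),

\[
\gamma_t\asymp t\min\{1,\ T^\ell(t+H)^{-\ell-1/2}\}.
\]

Up to constants, this is largest at \(t\asymp\max\{H,T^{2\ell/(2\ell+1)}\}\), which gives the stated rate.

**One past season.** Let \(H=T\), and require \(g_s=g_{s-T}\) for \(s\in\mathcal T\). Then \(u_t\le\sqrt T\) for all \(t\), so \(\Gamma\asymp\sqrt T\).

**One past season with a level shift.** Let \(H=T\), and require only that \(g_s-g_{s-T}\) be the same for all \(s\in\mathcal T\). If \(f\) is feasible in (3) and has shift \(\delta\), then \(t\delta^2\le2\). So \(u_t\le\sqrt T+T\sqrt{2/t}\), and

\[
\gamma_t\le\min\{t,4T/\sqrt t\}=O(T^{2/3}).
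\]

Conversely, let \(t=\lfloor T^{2/3}\rfloor\). Taking \(f=0\) on the past season and \(f=1/\sqrt t\) on the current one gives \(u_t\ge T/\sqrt t\ge t\). The indicator of the first \(t\) steps of both seasons is then feasible in (4), so \(\gamma_t=t\).
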